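# Weighted Bootstrapping of Means without Cramér's Condition

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Random weighting is a standard alternative to Efron's bootstrap [7], and the weights used in practice often take only two or three values. Its higher order theory, however, rests on smoothness assumptions. Haeusler, Mason and Newton [9, Theorem 5.1] obtained an almost sure two-term Edgeworth expansion for a bootstrapped mean with iid, possibly data dependent, weights which satisfy Cramér's condition uniformly. Here we replace that condition by conditions which are necessary and sufficient.

We treat the standardized mean of real iid observations and expansions with $r\ge2$ terms. Observations and weights have $r+2$ moments, uniformly integrable in the case of the weights. We identify the sampling distributions for which the expansion holds *in probability* for all such weights, and the classes of weights for which it holds *almost surely* for all such sampling distributions. For two terms we also decide validity in probability for each fixed pair of distributions. It turns out that centering at the sample mean can gain a full order over the classical theory.

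To fix notation, let $r\ge2$ be an integer and let $X,X_1,X_2,\dots$ be iid with distribution $F$, characteristic function $f$, mean $\mu$, variance $\sigma^2>0$ and $E|X|^{r+2}<\infty$. Put $z_i=X_i-\bar X_n$ and $\sigma_n^2=n^{-1}\sum z_i^2$. Given the data, let $Y_1,\dots,Y_n$ be iid with distribution $G$ and characteristic function $g$. Without loss of generality $G$ has mean 0 and variance 1. The centered and scaled weighted bootstrapped mean is

$$W_n=\frac{\sqrt n}{\sigma_n}\Big(\frac1n\sum_{i=1}^nY_iX_i-\bar Y_n\bar X_n\Big)=\frac1{\sigma_n\sqrt n}\sum_{i=1}^nY_iz_i .$$

Let $\kappa_j$ be the cumulants of $G$ and $\lambda_j=\kappa_j\,n^{-1}\sum(z_i/\sigma_n)^j$. The $r$-term expansion $\mathcal E_{n,r}$ vanishes at $-\infty$. Its Fourier–Stieltjes transform is $e^{-u^2/2}$ times the series of

$$\exp\Big\{\sum_{j=1}^r\frac{\lambda_{j+2}(\mathrm iu)^{j+2}}{(j+2)!}\,n^{-j/2}\Big\}\tag{1.1}$$

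in powers of $n^{-1/2}$, truncated after $n^{-r/2}$. In particular

$$\mathcal E_{n,2}(x)=\Phi(x)-\phi(x)\Big\{\frac{\lambda_3(x^2-1)}{6\sqrt n}+\frac{\lambda_4(x^3-3x)}{24n}+\frac{\lambda_3^2(x^5-10x^3+15x)}{72n}\Big\}$$

is the expansion of [9], apart from a misprint in its last term there. The error is

$$\Delta_n(G)=\sup_x|P(W_n\le x\mid X_1,\dots,X_n)-\mathcal E_{n,r}(x)|,$$

with $\Delta_n(G)=1$ if $\sigma_n=0$. A class $\mathcal G$ of standardized distributions is called *admissible* if $|y|^{r+2}$ is uniformly integrable over it. A bound on $\sup_{G\in\mathcal G}\Delta_n(G)$ covers every rule which selects $G$ from $\mathcal G$ after seeing the data. Probabilities involving this supremum are outer probabilities.

## 2 SMOOTHNESS CONDITIONS FOR EDGEWORTH EXPANSIONS

For Efron's bootstrap, Singh [16] proved a one-term expansion for non-lattice data. Higher order properties of general weighting schemes are studied by Hall and Mammen [11] and Barbe and Bertail [3]. For the wild bootstrap see Liu [13] and Djogbenou, MacKinnon and Nielsen [6]. It is known that smoothness of the data can stand in for smoothness of the weights. For random signs this goes back to Albers, Bickel and van Zwet [1].

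The weak Cramér condition

$$1-|f(t)|\ge ct^{-b},\qquad t\ge1,\tag{2.1}$$

of Angst and Poly [2] gives an $r$-term expansion for sums when $b<2/(r-1)$. Song [17] has a uniform version with applications to resampling. Bobkov [4] showed that (2.1) is equivalent, up to logarithmic factors, to a polynomial rate for the sample mean. The exponent $2/(r-1)$ is thus the natural barrier for sums.

Unequal coefficients can also smooth a lattice sum. Klartag and Sodin [12] obtained the rate $O(1/n)$ for coefficients which are random on the sphere or satisfy an arithmetic condition of the kind used by Rudelson and Vershynin [14]. Decrouez and Hall [5] found a similar effect for sums of lattice means. Our coefficients are the residuals $z_i$, whose arithmetic is inherited from $F$ except for one random shift.

From this literature we borrow the reduction to a trigonometric sum by Jensen's inequality and the use of level sets, both in the tradition of Halász [10]. The new part is the analysis of the shift in Sections 6–8.

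## 3 NECESSARY AND SUFFICIENT CONDITIONS

Write $T_n=n^{(r-1)/2}$ and $\rho(t)=E\{1-\cos t(X-\mu)\}$, and consider the conditions

$$\int_0^{T_n}|f(t)|^n\,dt\to0\quad\text{as }n\to\infty,\tag{A}$$

$$t^{-2}\log\rho(t)\to0\quad\text{as }t\to\infty .\tag{B}$$

Here $\log0=-\infty$. Our main result is the following.

**THEOREM 3.1.** *Let $r\ge2$ and $E|X|^{r+2}<\infty$. The following are equivalent.*

*(i) $\sup_{G\in\mathcal G}\Delta_n(G)=o_P(n^{-r/2})$ for every admissible class $\mathcal G$.*

*(ii) $\Delta_n(G)=o_P(n^{-r/2})$ for at least one lattice $G$ with $r+2$ moments.*

*(iii) Conditions (A) and (B) hold.*

*For $r=2$, (A) says exactly that $F$ is non-lattice. For $r\ge3$, (A) implies (B).*

So for two terms, Singh's non-lattice condition need only be supplemented by $\rho(t)\ge e^{-o(t^2)}$, which is far weaker than any condition (2.1). At this order we can also treat each weight distribution separately.

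**THEOREM 3.2.** *Let $r=2$, and let $F$ and $G$ be fixed with finite fourth moments. Put $\rho_G(t)=E\{1-|g(t(X-\mu))|^2\}$. Then $\Delta_n(G)=o_P(1/n)$ if and only if at least one of $F,G$ is non-lattice and*

$$t^{-2}\log\rho_G(t)\to0\quad\text{as }t\to\infty.\tag{3.1}$$

If no smoothness is asked of the data and almost sure convergence is wanted, the burden falls on the weights.

**THEOREM 3.3.** *Let $r\ge2$ and let $\mathcal G$ be admissible. Then $\sup_{G\in\mathcal G}\Delta_n(G)=o(n^{-r/2})$ almost surely, for every nondegenerate $F$ with $r+2$ moments, if and only if*

$$t^{2/(r-1)}\inf_{G\in\mathcal G}(1-|g(t)|)\to\infty\quad\text{as }t\to\infty.\tag{3.2}$$

*The exceptional null set can be chosen independently of the class satisfying (3.2).*

This is a bootstrap counterpart, free of logarithms, of Bobkov's equivalence. It contains Theorem 5.1 of [9]. Indeed, the hypotheses there keep the conditional variances of the weights away from 0 and $\infty$. Along almost every sample sequence the standardized weight distributions therefore form an admissible class with $\liminf_t\inf_G(1-|g(t)|)>0$.

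The gain over the barrier of Section 2 is seen in the next statement.

**COROLLARY 3.4.** *Let $r\ge2$ and $E|X|^{r+2}<\infty$, assume (2.1) with $b>0$, and let $\mathcal G$ be admissible. Then $\sup_{G\in\mathcal G}\Delta_n(G)=o(n^{-r/2})$ in probability if $(r-2)b<2$, and almost surely if $(r-1)b<2$.*

The three-point weights of [9, (5.7)] form an admissible class. For such data the expansion holds for them without the continuous admixture used in [9].

## 4 BOUNDS FOR THE ERROR

Positive constants $c,C$ may change from line to line. They may depend on $F,\mathcal G,r$ and fixed parameters, but not on $n$, the sample or $G\in\mathcal G$. Put $\psi=1-|f|^2$, $\gamma=1-|g|^2$ and

$$V_n(s)=\sum_i(1-\cos sz_i),\qquad\Gamma_n(t)=\sum_i\gamma(tz_i),\qquad\Pi_n(t)=\prod_i|g(tz_i)| .$$

Each of $\psi,\gamma,\rho,\rho_G,V_n$ is a mixture $h$ of functions $1-\cos tx$, and so satisfies

$$h(s\pm t)\le2h(s)+2h(t),\qquad h(kt)\le k^2h(t)\quad(k\in\mathbb Z).\tag{4.1}$$

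Moreover $\psi(t)\le\sigma^2t^2$, $\gamma(t)\le t^2$, $V_n(t)\le n\sigma_n^2t^2/2$, and

$$1-\Gamma_n\le\Pi_n^2\le e^{-\Gamma_n}.\tag{4.2}$$

Let $\Omega_0$ be the event, of probability one, that the empirical distribution converges weakly to $F$ and $n^{-1}\sum|X_i|^{r+2}\to E|X|^{r+2}$. On $\Omega_0$ the sample moments up to order $r+2$ converge and $\max|z_i|=o(n^{1/(r+2)})$. For a sufficiently large constant $R$ we also have, eventually,

$$\sum_iz_i^2\,1[1/R\le|z_i|\le R]\ge n\sigma_n^2/2 .\tag{4.3}$$

**LEMMA 4.1.** *For admissible $\mathcal G$ there are $\delta,c,C>0$ such that the following hold on $\Omega_0$, uniformly in $G\in\mathcal G$.*

*(a) For every $K\ge1$,*
$$\Delta_n(G)\le\int_\delta^{KT_n}\Pi_n(t)\frac{dt}t+\Big(\frac CK+o(1)\Big)n^{-r/2}.$$

*(b) Fix $t_*>0$. For large $n$, if $t\ge t_*$ and $\Pi_n(t)\ge1/n$, then $\Delta_n(G)\ge c\,\Pi_n(t)^{3/2}/(t\sqrt n)$.*

PROOF. Let $D(u)$ be the difference of the transforms of the conditional law of $W_n$ and of $\mathcal E_{n,r}$. The first transform has modulus $\Pi_n(t)$ at $u=t\sigma_n\sqrt n$. Esseen's inequality [8, XVI.3] states that

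$$\Delta_n(G)\le\frac2\pi\int_0^A|D(u)|\frac{du}u+\frac{24}{\pi A}\sup|\mathcal E_{n,r}'|.$$

We take $A=K\sigma_nn^{r/2}$. Admissibility makes the derivatives $g^{(r+2)}$ uniformly bounded and equicontinuous. Hence, uniformly in $G$,

$$\log g(x)=\sum_{j=2}^{r+2}\kappa_j(\mathrm ix)^j/j!+o(|x|^{r+2})\quad\text{as }x\to0.$$

For $0\le u\le\log n$, the logarithm of the first transform is therefore $-u^2/2$, plus the exponent in (1.1), plus $o(n^{-r/2})u^{r+2}$. Exponentiating gives $|D(u)|\le o(n^{-r/2})(u^3+u^N)e^{-u^2/2}$ for some fixed $N$.

Choose $\delta$ so that $|g(x)|\le e^{-x^2/4}$ for $|x|\le\delta R$ and all $G$. By (4.3), the first transform is at most $e^{-u^2/8}$ in modulus for $u\le\delta\sigma_n\sqrt n$. The second transform is negligible for $u\ge\log n$. This proves (a).

In (b) we have $u=t\sigma_n\sqrt n\ge1$ and $|D(u)|\ge\Pi_n(t)/2$ for large $n$. Integrate by parts on $(-x,x]$ and use second moments outside this interval. For $x\ge1$ this gives

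$$|D(u)|\le(2+2xu)\Delta_n(G)+Cx^{-2}.$$

Now take $x$ to be a large constant times $\Pi_n(t)^{-1/2}$. ∎

Let $\tilde Y=Y_1-Y_2$. Increasing $R$, we have $P(1/R\le|\tilde Y|\le R)\ge4a$ for some $a>0$ and all $G\in\mathcal G$. Let $\nu$ be the law of $|\tilde Y|$ given this event. Since $\Gamma_n(t)$ is the mean of $V_n(t\tilde Y)$ over $\tilde Y$, Jensen's inequality yields

$$e^{-\Gamma_n(t)/4}\le\int e^{-aV_n(ty)}\nu(dy),\qquad\int_{U_1}^{U_2}\Pi_n(t)\frac{dt}t\le\int_{U_1/R}^{RU_2}e^{-aV_n(s)}\frac{ds}s.\tag{4.4}$$

The weights have disappeared from the last integral. By Lemma 4.1(a), statement (i) of Theorem 3.1 will follow from

$$\int_\delta^{KT_n}e^{-aV_n(s)}\frac{ds}s=o_P(n^{-r/2})\quad\text{for all }a,\delta>0,\ K\ge1.\tag{4.5}$$

## 5 CHARACTERISTIC FUNCTIONS NEAR MODULUS ONE

Put $w=w_n=e^{-n\psi}$. In the next two lemmas $n\ge1$ may be real, and $|S|$ denotes the Lebesgue measure of $S$.

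**LEMMA 5.1.** *Let $\alpha>0$.*

*(a) $w(s)w(t)\le w(s\pm t)^{1/2}$, and $w(t)\le Cw(t')^{1/2}$ if $|t-t'|\le n^{-1/2}$.*

*(b) For an interval $I$ of length at most $L$, $\int_Iw^\alpha\le2\int_0^Lw^{\alpha/4}$ and $\int_Iw^\alpha\le C(1+L)n^{-1/2}$.*

*(c) For $\tau>0$, $\sum_{0\le k\le k_1}w(k\tau)^\alpha\le C\max(\sqrt n,1/\tau)\int_0^{k_1\tau+1}w^{\alpha/2}$.*

*(d) If $\psi(t)\ge ct^{-b}$ for $t\ge1$, then $\int_0^Uw^\alpha\le Cn^{-1/2}(1+Un^{-1/b})$.*

*The same holds with $\gamma$ in place of $\psi$, uniformly over an admissible class.*

PROOF. Part (a) is (4.1). For (b), let $s$ minimize $\psi$ on the closure of $I$. Then

$$\psi(t-s)\le4\psi(t),\qquad t\in I,\tag{5.1}$$

which gives the first bound. The second follows by cutting $I$ into short intervals, because $\psi(t)\ge ct^2$ near zero. For (c), use (a) to compare the $k$th term with the integral over $[k\tau,k\tau+\min(\tau,n^{-1/2})]$.

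By (b) it suffices to prove (d) for $U=n^{1/b}$. Let $E_\lambda=\{t\in[0,U]:n\psi(t)\le\lambda\}$ for $\lambda=1,2,\dots$. By (4.1), two points of $E_\lambda$ at distance at least 1 are at distance at least $c(n/\lambda)^{1/b}$. So $E_\lambda$ is covered by $C\lambda^{1/b}$ intervals of length 2, and (b) gives

$$\int_0^Uw^\alpha\le\sum_\lambda e^{-\alpha(\lambda-1)/2}\int_{E_\lambda}w^{\alpha/2}\le Cn^{-1/2}.\qquad∎$$

**LEMMA 5.2.** *Let $S_m=\{t\in[0,T_m]:m\psi(t)\le1\}$ for real $m>0$. Condition (A) is equivalent to $|S_m|\to0$, and also to*

$$\int_0^{KT_n}w^\alpha\to0\quad\text{for all }\alpha,K>0.\tag{5.2}$$

*It implies that $F$ is non-lattice, and for $r=2$ the converse holds. For $r\ge3$ it implies*

$$\psi(t)\ge ct^{-4/(r-2)},\qquad t\ge1,\tag{5.3}$$

$$\int_0^Uw^\alpha\le C(U/T_n)^{1/(r-1)},\qquad1\le U\le KT_n.\tag{5.4}$$

PROOF. For large $m$ we have $|f|^{\lceil m\rceil}\ge1/2$ on $S_m$, so (A) implies $|S_m|\to0$. Assume the latter. Then $|S_m|$ is bounded in $m$. Cover $[0,KT_n]$ by intervals of length $T_{n/(4\lambda)}$ and use (5.1) to get

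$$\int_0^{KT_n}w^\alpha\le C\sum_{\lambda\ge1}e^{-\alpha(\lambda-1)}\lambda^{(r-1)/2}|S_{n/(4\lambda)}|\to0 .$$

Finally (5.2) implies (A), because $|f|^n\le w^{1/2}$.

Suppose that $t,m\ge1$ and $m^2\psi(t)\le1$. By (4.1), $m\psi\le2+2\sigma^2$ on each interval $[jt,jt+m^{-1/2}]$ with $0\le j\le\sqrt m$. Hence $\int_0^{2t\sqrt m}w_m\ge e^{-2-2\sigma^2}$. If $F$ is lattice, this applies to a fixed zero $t\ge1$ of $\psi$ and all $m$, so (5.2) fails. If $r\ge3$, take $m=t^{2/(r-2)}$, so that $t\sqrt m=T_m$. Then (5.2) forces $\psi(t)>m^{-2}$ for large $t$, and (5.3) follows by continuity.

If $F$ is non-lattice and $L\ge1$ is fixed, Lemma 5.1(b) gives

$$\int_0^{\sqrt n}w^{1/2}\le2(\sqrt n/L+1)(Cn^{-1/2}+Le^{-c_Ln}),$$

with $C$ independent of $L$. Letting $n$ and then $L$ tend to infinity proves (A) for $r=2$.

For (5.4), let $m=\min(n,U^{2/(r-1)})$. On an interval $I$ of length $m^{-1/2}$, Lemma 5.1(a,b) gives

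$$\int_Iw_n^\alpha\le Cn^{-1/2}\max_Iw_m^{\alpha/2}\le C\sqrt{m/n}\int_Iw_m^{\alpha/4}.$$

Sum over such intervals covering $[0,U]$, and note that $\int_0^{U+1}w_m^{\alpha/4}$ is bounded by (5.2). ∎

Since $\rho\ge1-|f|\ge\psi/2$, (5.3) implies (B). The last two assertions of Theorem 3.1 are thus proved.

PROOF OF SUFFICIENCY IN THEOREM 3.3. Put $b=2/(r-1)$ and $\omega(U)=\inf_{s\ge U}\inf_Gs^b\gamma(s)$. By (3.2), $\omega(U)\to\infty$, and by (4.1), $\omega(U)>0$ for every $U>0$. On $\Omega_0$, (4.3) shows that eventually at least $cn$ of the $|z_i|$ lie in $[1/R,R]$. Jensen's inequality over these indices gives

$$\int_\delta^{KT_n}\Pi_n(t)\frac{dt}t\le\int_{\delta/R}^{RKT_n}e^{-cn\gamma(s)}\frac{ds}s .$$

For $U=2^{-j}RKT_n\ge\delta/(2R)$, bound the square root of the exponential by its maximum on $[U,2U]$. Integrate the other square root by Lemma 5.1(d), noting that $n^{1/b}=T_n$. This yields

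$$n^{r/2}\int_U^{2U}e^{-cn\gamma(s)}\frac{ds}s\le C2^j\exp\{-c\,\omega(U)2^{jb}\}.$$

The sum over $j\ge1$ tends to zero by dominated convergence. Apply Lemma 4.1(a) and let $K\to\infty$. ∎

## 6 THE EFFECT OF CENTERING

A frequency at which the data lie close to a shifted lattice does harm only if $\bar X_n$ lies close to the same lattice. The next lemma measures how unlikely this is.

**LEMMA 6.1.** *For each $a>0$ there is $\alpha>0$ such that, for $s>0$ and $n\ge2$,*

$$Ee^{-aV_n(s)}\le Cn^{-1/2}w(s)^\alpha\sum_{0\le k\le\sqrt n}w(ks/n)^\alpha+Ce^{-cn}.\tag{6.1}$$

*In particular,*

$$Ee^{-aV_n(s)}\le Cs^{-1}w(s)^\alpha+Ce^{-cn},\qquad0<s\le K\sqrt n.\tag{6.2}$$

PROOF. With $q=(1-e^{-2a})/2$ we have $e^{-ax}\le1-qx$ on $[0,2]$. Let $\xi_i$ be iid and independent of the data, equal to $\pm1$ with probability $q/2$ each and to 0 otherwise. Put $B=\sum\xi_i$. Since $\sum\xi_iz_i=\sum(\xi_i-B/n)X_i$,

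$$Ee^{-aV_n(s)}\le E\exp\Big\{\mathrm is\sum_i\xi_iz_i\Big\}\le E\prod_i|f(s\xi_i-sB/n)| .$$

Outside an event of probability $Ce^{-cn}$, each of the values 0 and 1 occurs at least $qn/4$ times. By Lemma 5.1(a), the product is then at most

$$\{w(s-sB/n)\,w(sB/n)\}^{q/8}\le w(s)^{q/32}w(sB/n)^{q/16}.$$

Next, $P(B=k)\le Cn^{-1/2}(1+k^2/n)^{-1}$. To see this, split $B$ into two halves, one of which must be at least $|k|/2$ in modulus. Apply Chebyshev's inequality to that half and the bound $Cn^{-1/2}$ to the atoms of the other.

Divide $\mathbb Z$ into blocks of $\lfloor\sqrt n\rfloor$ consecutive integers. As in (5.1), the sum of $w(ks/n)^{q/16}$ over any block is at most $2\sum_{0\le k\le\sqrt n}w(ks/n)^{q/64}$. This proves (6.1), and (6.2) follows from Lemma 5.1(b,c) with $\tau=s/n$. ∎

For $s>\sqrt n$ the sum in (6.1) may be large. The key point is that it is bounded on average.

**LEMMA 6.2.** *Let $r\ge3$ and assume (A). For $\alpha>0$ and $\sqrt n\le U\le KT_n$,*

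$$\int_U^{2U}w(s)^\alpha\sum_{0\le k\le\sqrt n}w(ks/n)^\alpha\,ds\le C\int_0^{7U}w^{\alpha/4}.$$

PROOF. Put $H=n^{(r-2)/4}$. By (5.3) and Lemma 5.1(b,d),

$$\int_Jw^{\alpha/2}\le Cn^{-1/2}\quad\text{for every interval $J$ of length at most }2KH+1.\tag{6.3}$$

If $k\le\sqrt n/H$, then $ks/n\le2KH$. Since $s/n\ge n^{-1/2}$, Lemma 5.1(c) and (6.3) show that the sum over these $k$ is bounded. Its contribution is as claimed.

Now consider $\sqrt n/H<k\le\sqrt n$. Cover $[U,2U]$ by consecutive intervals $I\subset[U,3U]$ of length $L=U/\sqrt n$, and let $s_I$ maximize $w$ on $I$. The interval

$$J_{k,t}=\{s:0\le t-ks/n\le n^{-1/2}\}$$

has length $\sqrt n/k<H$. By Lemma 5.1(a), for $s\in I$,

$$w(ks/n)^\alpha\le C\sqrt n\int_0^{4L}1[s\in J_{k,t}]\,w(t)^{\alpha/2}dt .$$

Hence the contribution of $I$ is at most

$$C\sqrt n\,w(s_I)^{\alpha/2}\int_0^{4L}w(t)^{\alpha/2}\sum_k\int_{I\cap J_{k,t}}w(s)^{\alpha/2}ds\,dt .$$

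Each inner integral is at most $Cn^{-1/2}$ by (6.3). If $I$ meets $J_{k,t}$, then

$$|t-ks_I/n|\le n^{-1/2}+kL/n\le2U/n.$$

The points $ks_I/n$ are at least $U/n$ apart, so at most five values of $k$ occur for given $t$. The contribution of $I$ is therefore at most

$$C\int_0^{4L}\{w(s_I)w(t)\}^{\alpha/2}dt\le C\int_{s_I}^{s_I+4L}w^{\alpha/4}.$$

The intervals $[s_I,s_I+4L]$ lie in $[0,7U]$ and have bounded overlap. ∎

PROOF THAT (iii) IMPLIES (i) FOR $r\ge3$. We verify (4.5) by means of a fractional moment. Let $\theta=1/(5r)$ and

$$Z(U)=\sqrt n\int_U^{2U}e^{-a\theta V_n(s)/2}ds,\qquad U\ge\delta/2.$$

On the event $\sigma_n\le2\sigma$, whose probability tends to one, $V_n(s')\le2V_n(s)+4\sigma^2$ for $|s-s'|\le n^{-1/2}$. For large $n$ it follows that $\max_{[U,2U]}e^{-a\theta V_n}\le CZ(U)$, and hence

$$\sqrt n\int_U^{2U}e^{-aV_n(s)}ds\le CZ(U)^{1/\theta}.$$

Summing over $U_j=2^{-j}KT_n\ge\delta/2$, $j\ge1$, we get on this event

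$$\Big(n^{r/2}\int_\delta^{KT_n}e^{-aV_n(s)}\frac{ds}s\Big)^\theta\le C\sum_j2^{j\theta}Z(U_j).\tag{6.4}$$

If $U_j\ge\sqrt n$, Lemmas 6.1 and 6.2 give $EZ(U_j)\le C\int_0^{7U_j}w^{\alpha/4}+Ce^{-cn}$ for some $\alpha>0$. The integral tends to zero by (5.2) and is at most $C2^{-j/(r-1)}$ by (5.4). Since $\theta<1/(r-1)$, these terms contribute $o(1)$ to the mean of the right side of (6.4).

If $U_j<\sqrt n$, then (6.2) gives

$$EZ(U_j)\le C\sqrt n\,U_j^{-1}\int_{U_j}^{2U_j}w^\alpha+Ce^{-cn}.$$

By (5.3) and continuity, $\psi(t)\ge ct^{-4}$ for $t\ge\delta/2$. For $U_j\ge n^{1/5}$, Lemma 5.1(d) now gives $EZ(U_j)\le Cn^{-1/5}$. For smaller $U_j$ the same bound follows from $w\le\exp(-cn^{1/5})$ on $[U_j,2U_j]$. There are $O(\log n)$ such terms, and $2^{j\theta}\le Cn^{1/10}$. So these too contribute $o(1)$. ∎

## 7 THE TWO-TERM EXPANSION

Let $r=2$. The frequencies between $\sqrt{\log n}$ and $\sqrt n$ can be controlled without any smoothness at all.

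**LEMMA 7.1.** *For every $F$ and all $a,\varepsilon>0$ there are $L,\eta>0$ such that*

$$\limsup_{n\to\infty}P\Big(n\int_{L\sqrt{\log n}}^{\eta\sqrt n}e^{-aV_n(s)}\frac{ds}s>\varepsilon\Big)<\varepsilon .$$

PROOF. Take $L\ge1$ and $\eta\le1/4$. Constants in this proof do not depend on $L$ or $\eta$. Put $\ell(s)=\log(\sqrt n/s)$, and let $\mathcal B$ be the event that $V_n(s)\le4\ell(s)/a$ for some $s$ in the range of integration.

Off $\mathcal B$ we have $e^{-aV_n(s)/2}\le s^2/n$ throughout the range. The quantity in the lemma is then at most $\int se^{-aV_n(s)/2}ds$. By (6.2) and Lemma 5.1(b), this integral has mean at most $C\eta+o(1)$. It therefore suffices to prove

$$\limsup_{n\to\infty}P(\mathcal B)\le C/L+C\sqrt{\eta\log(1/\eta)}.\tag{7.1}$$

Call the pair $(X_{2j-1},X_{2j})$ *regular* if $|X_{2j-1}-\mu|\le M$ and $1/M\le X_{2j-1}-X_{2j}\le M$. Fix $M$ so that this has probability $p>0$. Let $\mathcal D$ be the event that at least $pn/4$ pairs are regular and

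$$|\bar X_n-\mu|\le(\eta n)^{-1/2}.\tag{7.2}$$

Then $P(\mathcal D^c)\le\sigma^2\eta+o(1)$.

On $\mathcal B\cap\mathcal D$, take $s$ as in the definition of $\mathcal B$ and write $sz_i=2\pi m_i+\epsilon_i$, with integers $m_i$ and $|\epsilon_i|\le\pi$. Then $\sum\epsilon_i^2\le C\ell(s)$. So for at least $pn/8$ regular pairs, both $|\epsilon_i|$ are at most $C\sqrt{\ell(s)/n}$.

Suppose that the first pair is one of these, and put $y=z_1/(X_1-X_2)$ and $q=m_1-m_2$. For large $n$, $y$ is bounded, $cs\le q\le Cs$, and

$$2\pi(qy-m_1)=\epsilon_1+y(\epsilon_2-\epsilon_1).$$

Let $Q$ be the power of 2 with $Q/2<s\le Q$. Then $L\sqrt{\log n}\le Q\le2\eta\sqrt n$ and $\ell(s)\le2\ell(Q)$. Hence

$$y\text{ is within }C\sqrt{\ell(Q)/n}\big/Q\text{ of a fraction with denominator at most }CQ.\tag{7.3}$$

Let $\mathcal F$ be the event that the first pair is regular, (7.2) holds, and (7.3) holds for some power $Q$ of 2 in the stated range. On $\mathcal B\cap\mathcal D$ the corresponding event occurs for at least $pn/8$ pairs. By exchangeability and Markov's inequality, $P(\mathcal B\cap\mathcal D)\le(4/p)P(\mathcal F)$.

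Condition on a regular pair $(X_1,X_2)$. By (7.2), the relevant fractions lie in a fixed interval of length $C(\eta n)^{-1/2}$. Distinct fractions in (7.3) are at least $cQ^{-2}$ apart, so there are at most $1+CQ^2(\eta n)^{-1/2}$ of them. The Berry–Esseen theorem for $X_3+\dots+X_n$ shows that $y$ falls in an interval $J$ with probability at most $C(\sqrt n|J|+n^{-1/2})$. For the intervals in (7.3) this is at most $C\sqrt{\ell(Q)}/Q$. Thus

$$P(\mathcal F)\le C\sum_Q\sqrt{\ell(Q)}\Big(\frac1Q+\frac Q{\sqrt{\eta n}}\Big)\le\frac CL+C\sqrt{\eta\log(1/\eta)},$$

which proves (7.1). ∎

PROOF THAT (iii) IMPLIES (i) FOR $r=2$. By Lemma 7.1 it remains to treat the ranges $[\delta,L\sqrt{\log n}]$ and $[\eta\sqrt n,K\sqrt n]$ in (4.5), for fixed $L$ and $\eta$.

If $h$ is continuously differentiable and $|h'|\le2$, then

$$E\sup_{0\le s\le S}\Big|\frac1n\sum_ih(sz_i)-Eh(s(X-\mu))\Big|\le\frac{4S\sigma}{\sqrt n}.\tag{7.4}$$

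Indeed, replacing $z_i$ by $X_i-\mu$ costs at most $2S|\bar X_n-\mu|$. The remaining difference vanishes at $s=0$, and its derivative is a centered mean with standard deviation at most $2\sigma/\sqrt n$.

By (B) and (4.1), $\rho$ has no positive zero, and so $\rho\ge n^{-1/10}$ on $[\delta,L\sqrt{\log n}]$ for large $n$. By (7.4) with $h=1-\cos$, we have $V_n\ge n^{9/10}/2$ throughout this range with probability tending to one. The range is therefore negligible.

For the other range, (6.2) and (5.2) give

$$nE\int_{\eta\sqrt n}^{K\sqrt n}e^{-aV_n(s)}\frac{ds}s\le C\eta^{-2}\int_0^{K\sqrt n}w^\alpha+o(1)\to0.\qquad∎\tag{7.5}$$

PROOF OF SUFFICIENCY IN THEOREM 3.2. Split the integral in Lemma 4.1(a) at $RL\sqrt{\log n}$ and $\eta\sqrt n/R$. The first part is negligible by the argument just given, with (3.1), $h=\gamma$ and (4.2). The second is covered by (4.4) and Lemma 7.1. If $F$ is non-lattice, the third is covered by (4.4) and (7.5).

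Otherwise $F$ has two atoms $x_1\ne x_2$ and $G$ is non-lattice. With probability tending to one, each atom is observed at least $cn$ times. Then (4.1) gives $\Gamma_n(t)\ge cn\gamma(t(x_1-x_2))$ for all $t$, and by (4.2) and (4.4),

$$\Pi_n(t)\le e^{-cn\gamma(t(x_1-x_2))}\int e^{-aV_n(ty)}\nu(dy).$$

In the third range the last integral has mean at most $Cn^{-1/2}$, by (6.2). On the event just described, $n$ times the third part therefore has mean at most

$$C\int_0^{K\sqrt n}e^{-cn\gamma(t(x_1-x_2))}dt .$$

This tends to zero by Lemma 5.2 applied to $G$. ∎

PROOF OF COROLLARY 3.4. We have $\psi,\rho\ge1-|f|$, so (B) holds. By Lemma 5.1(d), the integral in (A) is at most $C(n^{-1/2}+n^{(r-2)/2-1/b})$. This proves the first assertion.

If $(r-1)b<2$, then $n\psi\ge cn^\epsilon$ on $[\delta,KT_n]$ for some $\epsilon\in(0,1)$. By (6.1), the integral in (4.5) has mean at most $C\exp(-cn^\epsilon)$. The Borel–Cantelli lemma gives (4.5) almost surely. ∎

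## 8 NECESSITY OF THE CONDITIONS

If $G$ is lattice with span $v$, then $\tilde Y/v$ is an integer, and (4.1) gives

$$\Gamma_n(s/v)\le2V_n(s)/v^2,\qquad\rho_G(s/v)\le2\rho(s)/v^2.\tag{8.1}$$

**LEMMA 8.1.** *If (A) fails and $G$ is lattice with $r+2$ moments, then $\Delta_n(G)$ is not $o_P(n^{-r/2})$.*

PROOF. By Lemma 5.2, there is $\varepsilon>0$ with $|S_m|\ge\varepsilon$ for arbitrarily large $m$. For such $m$ take $n=\lfloor\beta m\rfloor$, with a small constant $\beta$ to be chosen. Let $\vartheta(t)$ be a Borel choice of the argument of $f(t)$, and put

$$D_n(t)=\sum_i\{1-\cos(tX_i-\vartheta(t))\}.$$

On $S_m$ we have $ED_n(t)=n(1-|f(t)|)\le\beta$. With probability at least $1/2$, therefore, $\int_{S_m}D_n\le2\beta|S_m|$. In that case $S'=\{t\in S_m:D_n(t)\le4\beta\}$ has measure at least $\varepsilon/2$.

By Lemma 5.1(b), an interval of length 2 meets $S_m$ in measure at most $Cm^{-1/2}$. So $S'$ contains $N\ge c\varepsilon\sqrt m$ points at mutual distances at least 1. For two of them, $t>t'$, the phases $\vartheta(t)-t\bar X_n$ and $\vartheta(t')-t'\bar X_n$ differ by at most $2\pi/N$ modulo $2\pi$. Then $s=t-t'\in[1,T_m]$ satisfies

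$$V_n(s)\le3\{D_n(t)+D_n(t')+2\pi^2n/N^2\}\le C\beta(1+\varepsilon^{-2}),$$

with $C$ independent of $\beta$. For small $\beta$, (8.1) and (4.2) give $\Pi_n(s/v)^2\ge1/2$. By Lemma 4.1(b),

$$\Delta_n(G)\ge c/(T_m\sqrt n)\ge c'n^{-r/2}$$

with probability at least $1/2-o(1)$ along this sequence. ∎

**LEMMA 8.2.** *If $r=2$, $G$ has four moments and (3.1) fails, then $\Delta_n(G)$ is not $o_P(1/n)$.*

PROOF. There is $\kappa>0$ with $\rho_G(t)\le e^{-\kappa t^2}$ for arbitrarily large $t$. Take $n=\lfloor e^{\kappa t^2/2}\rfloor$. Since $n\rho_G(t)\le1/n$, we have $\sum\gamma(t(X_i-\mu))\le1/8$ with probability tending to one. By the central limit theorem, the event $n(\bar X_n-\mu)^2\le\kappa/50$ has probability bounded away from zero.

When both events occur and $t$ is large, (4.1) gives $\gamma(tz_i)\le1/2$ for all $i$ and $\Gamma_n(t)\le1/4+\kappa t^2/25$. Hence $\Pi_n(t)\ge e^{-\Gamma_n(t)}\ge n^{-1/10}$. Lemma 4.1(b) yields $\Delta_n(G)\ge cn^{-13/20}(\log n)^{-1/2}$. ∎

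Now assume (ii) of Theorem 3.1. Lemma 8.1 gives (A), which implies (B) if $r\ge3$. If $r=2$, Lemma 8.2 gives (3.1), and (B) follows from (8.1). Since (i) obviously implies (ii), Theorem 3.1 is proved. The same two lemmas give necessity in Theorem 3.2, because (A) fails for lattice $F$.

PROOF OF NECESSITY IN THEOREM 3.3. Let $b=2/(r-1)$. If (3.2) fails, there are $M>0$, $t_k\to\infty$ and $G_k\in\mathcal G$ with $1-|g_k(t_k)|^2\le Mt_k^{-b}$. Let $X=\pm1$ with equal probabilities, and put $N_k=\lfloor t_k^b/(4M)\rfloor$.

If $\bar X_n=0$ for some $n\in[N_k,2N_k]$, then $\Gamma_n(t_k)\le1/2$ for the weights $G_k$. For large $k$, Lemma 4.1(b) gives $\Delta_n(G_k)\ge cn^{-r/2}$. By the arcsine law, the probability of such a zero tends to $1/2$. So with probability at least $1/2$ it occurs for infinitely many $k$. ∎

## 9 SOME DISCRETE EXAMPLES

Write $\|x\|$ for the distance from $x$ to the nearest integer.

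Suppose first that $F$ has exactly $d\ge3$ atoms, located after an affine change at $0,1,\zeta_1,\dots,\zeta_{d-2}$. If $q$ is the integer nearest to $t$, then

$$1-|f(2\pi t)|\ge c\max_j\|q\zeta_j\|^2.$$

By the Borel–Cantelli lemma, for Lebesgue almost every $(\zeta_j)$ condition (2.1) holds with every $b>2/(d-2)$; compare [4]. For these $F$, Corollary 3.4 gives the expansion in probability, for all admissible weights, whenever $r\le d-1$. The sample mean and Efron's bootstrapped mean have atoms of size at least $cn^{-(d-1)/2}$. Neither has a continuous expansion with error $o(n^{-r/2})$ for $r=d-1$, so the weighted bootstrap gains an order.

It cannot gain more, since with sign weights $W_n$ has an atom of size at least $cn^{-d/2}$. Take $d=r\ge3$ and a badly approximable vector $(\zeta_j)$, that is, one with $\max_j\|q\zeta_j\|\ge cq^{-1/(d-2)}$ for all $q\ge1$. Such vectors exist [15, Chapter II]. Then (2.1) holds with $b=2/(r-2)$ and the expansion fails. The first condition in Corollary 3.4 is therefore sharp.

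Next let $X$ be uniform on $\{\pm1,\pm\zeta\}$ with $\zeta$ irrational. Here $\rho(t)=1-(\cos t+\cos\zeta t)/2$, so the two-term expansion with sign weights holds in probability if and only if $\log\|q\zeta\|=o(q^2)$. This is true for every irrational of finite type and for some, but not all, Liouville numbers. Condition (B) cannot be dropped.

Finally, convergence in probability cannot be strengthened in Theorems 3.1 and 3.2. Let $X$ be uniform on $\{0,1,\sqrt2\}$ and use sign weights. Then (2.1) holds with $b=2$, so $\Delta_n(G)=o_P(1/n)$ for $r=2$. By recurrence of planar random walk, almost surely the three values have equal frequencies infinitely often. At those times $W_n=0$ whenever the three group sums of the signs agree, which has conditional probability at least $c/n$. Thus $\limsup n\Delta_n(G)>0$ almost surely.
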